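# Critical Weakness Exponents for Three Greedy Algorithms in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a Banach space with modulus of smoothness of exact order $u^q$, $1<q<2$, and let $p=q/(q-1)$. Temlyakov proved that three algorithms converge on the closed convex hull of every dictionary if the weakness sequence $\tau=\{t_m\}$ is not in $\ell_p$. They are the Weak Chebyshev Greedy Algorithm (WCGA), the Weak Relaxed Greedy Algorithm (WRGA), and a version of WRGA with prescribed steps. Assuming $0<t_m<1$, we find how far the exponent $p$ can be lowered in an individual space. The three answers are $2$, $r:=1+\sqrt{p-1}$, and $p$.

In every such $X$, convergence fails for WCGA if $\tau\in\ell_2$ and $\dim X=\infty$, for WRGA if $\tau\in\ell_r$, and for all prescribed steps if $\tau\in\ell_s$ with $s<p$. We construct one such space in which WCGA has the Hilbert space rate for every $\tau$, while WRGA converges for a certain $\tau$ that lies in all $\ell_s$, $s>r$. For nonincreasing $\tau$, the condition $\tau\notin\ell_p$ is necessary for convergence of WRGA in every such $X$.

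## 1. Introduction

A weak greedy algorithm may accept at step $m$ a dictionary element that achieves only a fraction $t_m$ of the optimal value. It is natural to ask how fast these fractions may decay. The standard answer involves only the modulus of smoothness of the space, and it is the same whether one optimizes all the coefficients at each step, one coefficient, or none. We show that in a given space these three methods can behave very differently, and we find the exact limits of this effect on the scale of the spaces $\ell_s$.

Throughout, $X$ is a real Banach space of dimension at least two, with unit sphere $S$ and modulus of smoothness
$$\rho(u):=\sup_{x,y\in S}\Big(\tfrac12(\|x+uy\|+\|x-uy\|)-1\Big).$$
We always assume that $X$ is uniformly smooth, that is, $\rho(u)=o(u)$ as $u\to0$. Each $z\ne0$ then has a unique functional $F_z$ with $\|F_z\|=1$ and $F_z(z)=\|z\|$. We write $\hat z:=z/\|z\|$. A dictionary is a symmetric set $\mathcal D\subset S$ with dense span, and $\mathcal A_1(\mathcal D)$ is its closed convex hull. A weakness sequence is a sequence $\tau=\{t_m\}$ with $0<t_m<1$. The strict upper bound makes each selection below possible, and our lower bounds use it.

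Each algorithm starts from $G_0=0$ and builds approximants $G_m$ of $f$. We put $f_m:=f-G_m$, $R_m:=\|f_m\|$ and $F_m:=F_{f_m}$. If a residual vanishes, all later residuals are zero.

**WCGA.** Select $\varphi_m\in\mathcal D$ with $F_{m-1}(\varphi_m)\ge t_m\sup_{g\in\mathcal D}F_{m-1}(g)$. Let $G_m$ be a nearest point to $f$ in $\Phi_m:=\operatorname{span}\{\varphi_1,\dots,\varphi_m\}$.

**WRGA.** Select $\varphi_m\in\mathcal D$ with
$$F_{m-1}(\varphi_m-G_{m-1})\ge t_m\sup_{g\in\mathcal D}F_{m-1}(g-G_{m-1}).$$
Let $G_m=G_{m-1}+\lambda_m(\varphi_m-G_{m-1})$, where $\lambda_m\in[0,1]$ minimizes $R_m$.

**WRGA with prescribed steps.** Proceed as in WRGA, but replace $\lambda_m$ by a number $\beta_m\in[0,1]$ that does not depend on $f$ or $\mathcal D$. A fixed finite number of initial steps may still use $\lambda_m$. This covers the algorithm WRGA(2) of [T1].

We call $\varphi_m$ *admissible* if it satisfies the selection rule. An algorithm *converges in $X$* for $\tau$ if $R_m\to0$ for every dictionary, every $f\in\mathcal A_1(\mathcal D)$ and every realization. Otherwise it *diverges in $X$*.

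Fix $1<q<2$ and put
$$p:=\frac q{q-1},\qquad r:=1+\sqrt{p-1}.$$
Then $2<r<p$ and $r(r-2)=p-2$. We consider the conditions
$$\rho(u)\le\gamma u^q,\quad u>0,\tag{1.1}$$
$$\rho(u)\ge\gamma_0u^q,\quad 0<u\le1,\tag{1.2}$$
with positive constants $\gamma,\gamma_0$.

Developing the methods of [DDGS], Temlyakov [T1, Theorems 2.2, 3.2, 4.1] proved under (1.1) that WCGA, WRGA and WRGA(2) all satisfy
$$R_m\le C(q,\gamma)\Big(1+\sum_{k=1}^mt_k^p\Big)^{-1/p},\qquad f\in\mathcal A_1(\mathcal D).\tag{1.3}$$
Hence they converge if $\tau\notin\ell_p$. This condition is known to be sharp for the *class* of spaces satisfying (1.1), since WCGA can fail to converge in $\ell_q$ when $\tau\in\ell_p$ [T2, Proposition 2.1]. Dereventsov [D1], [D2] obtained criteria for inexact versions of WCGA, where necessity again means that some space of the class is bad. Dilworth, Kutzarova and Temlyakov [DKT] showed that WCGA may converge without uniform smoothness. The general question of which $\tau$ give convergence on $\mathcal A_1(\mathcal D)$ for all $\mathcal D$ is Problem 2 in [ST].

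Here the space is fixed. Let $s_C(X)$ be the infimum of those $s$ for which WCGA converges in $X$ for some $\tau\in\ell_s$. Define $s_R(X)$ in the same way for WRGA. Define $s_P(X)$ for prescribed steps, allowing the steps to depend on $X$ and $\tau$. Under (1.1), all three numbers are at most $p$. Our main result is that, as $X$ ranges over the infinite-dimensional spaces satisfying (1.1) and (1.2) with some constants,
$$\min_X s_C(X)=2,\qquad \min_X s_R(X)=1+\sqrt{p-1},\qquad s_P(X)=p\ \text{ for every }X.\tag{1.4}$$
Sections 2–4 prove the lower bounds, always with the dictionary $S$. Section 5 constructs a single renorming of $\ell_2$ in which both minima are attained. We also prove that, under (1.1) and (1.2), WRGA with a nonincreasing $\tau$ converges if and only if $\tau\notin\ell_p$.

Two consequences follow. First, although removing the line search does not change (1.3), there are $X$ and $\tau$ for which the line search converges and every sequence of prescribed steps diverges. Second, convergence of WRGA can be destroyed by sorting $\tau$ in decreasing order. Dependence on the order is known for a different method, the Weak Greedy Algorithm in Hilbert space [T3], but (1.3) gives no sign of it.

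The exponent $r$ arises as follows. For each small $\sigma$, condition (1.2) provides an arc of $S$ on which a step with weakness $t\le\sigma$ need only reduce $\ln R_m$ by about $\sigma^{p-2}t^2$. This is a form of the zigzagging familiar from the Frank–Wolfe method [CC]. The arcs for different $\sigma$ may be far apart. However, $1/\varepsilon$ steps with weakness about $\varepsilon$ can carry the residual from one arc to another while reducing $\ln R_m$ by only $O(\varepsilon)$. The balance $\varepsilon=\sigma^r$, $\sigma^{p-2}\varepsilon^2=\varepsilon^r$ gives $r(r-2)=p-2$.

We use two elementary facts [T1, Lemmas 2.1, 2.2]. In WCGA, $F_m$ vanishes on $\Phi_m$, so $F_m(f)=R_m$. Also, $\sup_{g\in\mathcal D}F(g)\ge F(f)$ for $F\in X^*$ and $f\in\mathcal A_1(\mathcal D)$. The letters $c,C$ denote positive constants depending at most on $q$ and $\gamma_0$.

## 2. Divergence of WCGA

**Theorem 2.1.** *If $X$ is uniformly smooth and infinite-dimensional and $\tau\in\ell_2$, then WCGA diverges in $X$.*

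The proof uses a block construction in the manner of Dvoretzky and Rogers [DR].

*Proof.* Choose $N$ and a partition of $\{m>N\}$ into consecutive finite blocks $B_j$ such that
$$\sum_j\Big(\sum_{m\in B_j}t_m^2\Big)^{1/2}\le\frac1{36}.$$
Take $\mathcal D=S$ and $f\in S$. The admissible elements contain a nonempty open subset of $S$. For $m\le N$ we can therefore select $\varphi_m\notin\Phi_{m-1}+\mathbb Rf$, which ensures $f_N\ne0$. Put $x:=\hat f_N$, and let $Y\subset X^*$ be the annihilator of $\Phi_N+\mathbb Rf$.

By Dvoretzky's theorem [Dv], every infinite-dimensional Banach space contains subspaces of all finite dimensions that are $2$-isomorphic to Euclidean spaces. We apply this in successive finite-codimensional subspaces of $Y$, as in Mazur's construction of basic sequences [LT, I, §1.a]. We obtain $y_m\in Y$, $m>N$, such that
$$\Big(\sum_{m\in B_j}c_m^2\Big)^{1/2}\le\Big\|\sum_{m\in B_j}c_my_m\Big\|\le2\Big(\sum_{m\in B_j}c_m^2\Big)^{1/2},$$
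and such that the projections of $\operatorname{span}\{y_m\}$ onto initial unions of blocks have norm at most $2$.

The coefficient functionals then have norm at most $4$. Since $X$ is reflexive, there are $e_m'\in X$ with $\|e'_m\|\le4$ and $y_k(e_m')=\delta_{km}$. The vectors $e_m:=e_m'-F_N(e_m')x$ satisfy
$$\|e_m\|\le8,\qquad F_N(e_m)=0,\qquad y_k(e_m)=\delta_{km}.$$

For $m>N$ choose a sign $\epsilon_m$ with $F_{m-1}(\epsilon_me_m)\ge0$. Let $\varphi_m$ be the normalization of $\epsilon_me_m+18t_mx$, which is a nonzero vector of norm at most $9$. The functional
$$F_N-18\sum_{N<k\le m}\epsilon_kt_ky_k$$
has norm at most $2$, vanishes on $\Phi_m$, and takes the value $R_N$ at $f$. Hence $R_m\ge R_N/2$ at every step. It follows that $F_{m-1}(x)=R_{m-1}/R_N\ge1/2$, so $F_{m-1}(\varphi_m)\ge t_m$. All the selections are therefore admissible. ∎

## 3. Divergence of WRGA

Since $\rho$ is convex and $\rho(u)\ge\sqrt{1+u^2}-1$ [LT, II, §1.e], the equation $\rho(u)=tu$ has a unique positive root $\xi(t)$ for $0<t<1$. The function $\xi$ is increasing and tends to $0$ at $0$. Under (1.2), $\xi(t)\le Ct^{p-1}$ for small $t$.

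**Theorem 3.1.** *If $X$ is uniformly smooth and satisfies (1.2), and $\tau\in\ell_r$, then WRGA diverges in $X$.*

**Theorem 3.2.** *Let $X$ be uniformly smooth with $\dim X\ge2$. Suppose that $\tau$ is nonincreasing, $t_m\to0$, and $\sum_{m\ge m_0}t_m\xi(216t_m)<\infty$ for some $m_0$. Then WRGA diverges in $X$. Under (1.2), this applies to every nonincreasing $\tau\in\ell_p$.*

We take $\mathcal D=S$. A *plane* is a two-dimensional subspace. The first lemma handles initial steps, both here and in Section 4.

**Lemma 3.1.** *Let $f$ and $G_{m-1}\ne f$ lie in a plane $E$, and let $\|f\|<1$. There is an admissible $\varphi_m\in E$ such that $f\notin[G_{m-1},\varphi_m]$.*

*Proof.* The supremum in the selection rule is positive and is attained at $\hat f_{m-1}\in E$. Since $t_m<1$, a whole arc of $S\cap E$ is admissible. Only two points of $S$ lie on the line through $G_{m-1}$ and $f$. ∎

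On each plane $E$ fix a Euclidean norm with $|x|\le\|x\|\le2|x|$, together with orthonormal coordinates. Put
$$n(\theta):=(\cos\theta,\sin\theta),\qquad H(\theta):=\max_{x\in S\cap E}\langle n(\theta),x\rangle.$$
The function $H$ is $1$-Lipschitz and takes values in $[1/2,1]$. The *angle* of a nonzero $x\in E$ is the number $\theta$, defined modulo $2\pi$, for which
$$F_x|_E=\langle n(\theta),\cdot\rangle/H(\theta).$$
Along the smooth convex curve $S\cap E$ the angle varies continuously and monotonically, by $2\pi$ in a full turn. Lengths of curves are measured in $\|\cdot\|$, so a full turn has length at most $4\pi$.

**Lemma 3.2.** *For $0<u\le1/2$ there are a plane $E$ and an arc $\Gamma\subset S\cap E$ of length at most $8u$ along which the angle changes by at least $\rho(u)/(6u)$.*

*Proof.* Choose $x,y\in S$ with $\|x+uy\|+\|x-uy\|-2\ge\rho(u)$. They span a plane $E$. From $\|x\pm uy\|\le1\pm uF_{x\pm uy}(y)$ we get
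$$(F_{x+uy}-F_{x-uy})(y)\ge\rho(u)/u.$$
The map $\theta\mapsto n(\theta)/H(\theta)$ is $6$-Lipschitz, so the angles of $x\pm uy$ differ by at least $\rho(u)/(6u)$. Let $\Gamma$ be the image of $[x-uy,x+uy]$ under $z\mapsto\hat z$. This map is $4$-Lipschitz on $\{\|z\|\ge1/2\}$, which gives the bound on the length. ∎

Put $a_m:=9t_m$. Let $I=\{k+1,k+2,\dots\}$ be a finite or infinite interval of integers. A *chain on $I$* is a sequence of points $x_m\in S$, $m\in\{k\}\cup I$, with the following property. For each $m\in I$, the points $x_{m-1},x_m$ span a plane, and their angles in this plane differ by a number
$$\delta_m\in[a_m,1/8].$$
The *cost* of the chain is $\sum_{m\in I}\delta_m\|x_m-x_{m-1}\|$. A chain on an empty interval is a single point.

**Lemma 3.3.** *Suppose that, for some $N$, every point of $S$ is the starting point of a chain of finite cost on $\{m>N\}$. Then WRGA diverges in $X$.*

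*Proof.* Take $\|f\|=1/4$. By Lemma 3.1 we can arrange $f_N\ne0$. Take a chain of finite cost with $x_N=\hat f_N$. We continue the realization so that $f_m=R_mx_m$.

Let $x=x_{m-1}$ and $y=x_m$ have angles $\theta$ and $\theta'$. Since $\langle n(\theta),y-x\rangle\le0$,
$$1-F_y(x)\le\frac{\langle n(\theta')-n(\theta),y-x\rangle}{H(\theta')}\le2\delta_m\|x-y\|\le\frac12.\tag{3.1}$$
The vector $h:=x-F_y(x)y$ satisfies $0<\|h\|\le2$, $F_y(h)=0$, and $F_x(h)=1-F_y(x)F_x(y)\ge0$. In particular $h$ is orthogonal to $n(\theta')$, and so
$$F_x(h)=\frac{|h|\sin\delta_m}{H(\theta)}\ge\frac{\delta_m}3\|h\|.$$

We have $R_{m-1}\le1/4$, and hence $\|G_{m-1}\|\le1/2$. Thus $\varphi_m:=G_{m-1}+l\hat h$ belongs to $S$ for some $l\ge1/2$. This element is admissible, because
$$F_x(\varphi_m-G_{m-1})\ge\delta_m/6\ge\tfrac32t_m$$
and the supremum in the selection rule is at most $3/2$.

The value $\lambda=R_{m-1}\|h\|/l$ lies in $[0,1]$ and gives the residual $R_{m-1}F_y(x)y$. This residual has minimal norm on the search line, since $F_y$ is constant on that line. Therefore $R_m=R_{m-1}F_y(x)$. By (3.1) and the finiteness of the cost, $\inf R_m>0$. ∎

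Fix $\varepsilon_0>0$ so small that $\xi(12\varepsilon_0)\le1/2$ and $108(2\sqrt{\varepsilon_0}+\varepsilon_0)\le1/8$. We construct two kinds of chains. The first kind stays on one arc.

**Lemma 3.4.** *If $I$ is finite and $a_m\le\sigma\le\varepsilon_0$ on $I$, there is a chain on $I$ of cost at most*
$$32\,\frac{\xi(12\sigma)}\sigma\sum_{m\in I}a_m^2.$$
*Under (1.2), this is at most $C\sigma^{p-2}\sum_{m\in I}a_m^2$.*

*Proof.* Apply Lemma 3.2 with $u=\xi(12\sigma)$. For $0\le\theta<2\sigma$, choose a point $x(\theta)\in\Gamma$ at which the angle has increased by $\theta$ from the beginning of $\Gamma$. Let $g(\theta)\in[0,8u]$ be the length of $\Gamma$ up to that point. The function $g$ is nondecreasing.

Choose $\delta_m\in[a_m,2a_m)$ of the form $2^{-i}\sigma$, $i\ge0$. Divide $[0,2\sigma)$ into intervals of length $2\delta_m$, and let $T_m$ interchange the two halves of each interval by translation. The map $T_m$ preserves Lebesgue measure and moves every point by exactly $\delta_m$. Moreover,
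$$\int_0^{2\sigma}|g(T_m\theta)-g(\theta)|\,d\theta\le2\int_0^{2\sigma-\delta_m}\big(g(\theta+\delta_m)-g(\theta)\big)\,d\theta\le16u\delta_m.$$

Choose the starting parameter uniformly in $[0,2\sigma)$ and put $\theta_m=T_m\theta_{m-1}$. Every $\theta_m$ is uniformly distributed. The points $x(\theta_m)$ form a chain whose expected cost is at most $8u\sigma^{-1}\sum\delta_m^2$. Some starting parameter gives a cost no larger than this. ∎

The second kind of chain has prescribed endpoints. Call an interval $J$ an *$\varepsilon$-passage* if
$$\frac1{2\varepsilon}\le|J|\le\frac2\varepsilon$$
and the mean of $a_m^2$ over every initial segment and every final segment of $J$ is at most $2\varepsilon^2$. Individual terms of a passage may be much larger than $\varepsilon$.

**Lemma 3.5.** *If $J$ is an $\varepsilon$-passage with $\varepsilon\le\varepsilon_0$, then any $x,y\in S$ are joined by a chain on $J$ of cost at most $C\varepsilon$. The constant is absolute.*

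*Proof.* Take a plane $E$ containing $x$ and $y$. Go from $x$ to $y$ along $S\cap E$ in the direction of increasing angle, adding full turns so that the total increase $L$ of the angle lies in $[18,27]$. For $0\le\theta\le L$, choose a point $x(\theta)$ of this path where the angle has increased by $\theta$. Let $x(0)$ and $x(L)$ be the two ends. The length travelled is a nondecreasing function of $\theta$. Its Stieltjes measure $\mu$ has total mass at most $C$, and
$$\|x(\theta')-x(\theta)\|\le\mu([\theta,\theta']),\qquad\theta<\theta'.$$

Number the elements of $J$ by $1,2,\dots$, and put $b_k:=a_k+\varepsilon$ and $B_k:=b_1+\dots+b_k$. The definition of a passage gives
$$k\varepsilon\le B_k\le3k\varepsilon,\qquad\sum_{i\le k}b_i^2\le6k\varepsilon^2,\qquad a_k\le2\sqrt\varepsilon.\tag{3.2}$$
The same bounds hold if $J$ is read backwards.

Split $J$ into an initial part $J'$ and a final part $J''$, each with at least $|J|/3$ elements. The sums $A'$ and $A''$ of $b_k$ over these parts lie in $[1/6,6]$. For $w\in[L/3,2L/3]$ define
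$$\delta_k:=wb_k/A'\quad(k\in J'),\qquad\delta_k:=(L-w)b_k/A''\quad(k\in J'').$$
Then $\sum\delta_k=L$ and $a_k\le\delta_k\le108b_k\le1/8$. Hence the points $x(\delta_1+\dots+\delta_k)$ form a chain from $x$ to $y$.

Choose $w$ uniformly at random. Then $\omega:=w/A'$ is uniform on $[\omega_0,2\omega_0]$, where $1\le\omega_0\le54$. The cost on $J'$ is at most
$$108\int\sum_{k\in J'}b_k\,\mathbf 1\{\omega B_{k-1}\le z\le\omega B_k\}\,d\mu(z).\tag{3.3}$$
Fix $z$. The term with $k=1$ is at most $3\varepsilon$. For $k\ge2$, the event in (3.3) is possible only if $\omega_0B_{k-1}\le z\le2\omega_0B_k$. By (3.2) this implies $k\varepsilon/2\le z\le324k\varepsilon$. In that case its probability is at most
$$\frac{zb_k}{\omega_0B_kB_{k-1}}\le\frac{2b_k}{B_{k-1}}\le\frac{Cb_k}z.$$
The expectation of the sum over $k\ge2$ is therefore zero if $z<\varepsilon$, and otherwise it is at most
$$\frac Cz\sum_{k\in J',\ k\le2z/\varepsilon}b_k^2\le C\varepsilon.$$
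Thus (3.3) has expectation at most $C\varepsilon$. Reading $J$ and the path backwards gives the same bound for $J''$. Some $w$ gives the required chain. ∎

The next lemma combines the two constructions and produces the exponent $r$.

**Lemma 3.6.** *Assume (1.2). There is a constant $K=K(q,\gamma_0)$ such that every finite interval $I$ on which $a_m\le\varepsilon_0$ carries a chain of cost at most $K\sum_{m\in I}a_m^r$.*

*Proof.* We use induction on $|I|$, the empty case being trivial. Let $\sigma=a_{m_*}$ be a largest term on $I$. Put $\varepsilon:=\sigma^r$ and $n:=\lceil1/\varepsilon\rceil$. Moving outwards from $m_*$, cut each side of $I\setminus\{m_*\}$ into blocks of $n$ indices. The outermost block on each side may be incomplete.

Call a block $W$ *heavy* if $\sum_Wa_m^2>n\varepsilon^2$, and *light* otherwise. For a heavy block, Hölder's inequality and $r(r-2)=p-2$ give
$$\sum_Wa_m^r\ge\Big(\frac1n\sum_Wa_m^2\Big)^{(r-2)/2}\sum_Wa_m^2\ge\sigma^{p-2}\sum_Wa_m^2.\tag{3.4}$$
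For a light block, $\sum_Wa_m^2\le2\varepsilon$.

Every complete light block contains an $\varepsilon$-passage. Indeed, take a subinterval $J$ that maximizes $\sum_J(2\varepsilon^2-a_m^2)$. The maximum is at least $n\varepsilon^2$, so $n/2\le|J|\le n$. By maximality, the sum over every initial or final segment of $J$ is nonnegative.

On each side of $m_*$, take the nearest complete light block, if there is one, and choose a passage in it. Remove these passages from $I$, and let $I_0$ be the remaining interval that contains $m_*$. It is covered by $\{m_*\}$, some heavy blocks contained in $I_0$, and at most two light blocks. Using (3.4) and $\varepsilon=a_{m_*}^r$, we obtain
$$\sigma^{p-2}\sum_{I_0}a_m^2\le\sum_{I_0}a_m^r+4\varepsilon\le5\sum_{I_0}a_m^r.$$
Lemma 3.4 now gives a chain on $I_0$ of cost at most $C\sum_{I_0}a_m^r$.

Apply the induction hypothesis to the intervals beyond the passages, and join the resulting chains by Lemma 3.5. The joins cost at most $2C\varepsilon\le2C\sum_{I_0}a_m^r$. These constants do not involve $K$, so a sufficiently large $K$ closes the induction. ∎

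*Proof of Theorems 3.1 and 3.2.* Choose $N$ such that $a_m\le\varepsilon_0$ for $m>N$, and put $\varepsilon_j:=2^{-j}\varepsilon_0$. Define successive intervals $J_j$ of length $\lceil1/\varepsilon_j\rceil$ as follows. The interval $J_0$ begins at $N+1$. For $j\ge1$, the interval $J_j$ begins at the first index $m$ after $J_{j-1}$ with $\sup_{k\ge m}a_k\le\varepsilon_j$. Each $J_j$ is an $\varepsilon_j$-passage. Let $I_j$ be the gap between $J_j$ and $J_{j+1}$, which may be empty.

By Lemma 3.5, any chains on the $I_j$ can be joined into one chain on $\{m>N\}$ with a prescribed starting point. The extra cost is at most $C\sum\varepsilon_j<\infty$.

In Theorem 3.1, Lemma 3.6 gives chains on the $I_j$ of total cost at most $K\sum a_m^r<\infty$. In Theorem 3.2, monotonicity gives $\varepsilon_j/2<a_m\le\varepsilon_j$ on $I_j$. Lemma 3.4 with $\sigma=\varepsilon_j$ then gives total cost at most
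$$32\sum_{m>N}a_m\xi(24a_m)<\infty.$$
In both cases Lemma 3.3 completes the proof. ∎

**Remark.** Suppose that $\xi(2t)/\xi(t)$ is bounded near $0$. Then WRGA with a nonincreasing $\tau$ converges in $X$ if and only if $\sum t_m\xi(t_m)=\infty$. Necessity follows from Theorem 3.2. For sufficiency, [T1, Lemma 3.1] states that
$$R_m\le R_{m-1}\big(1-\lambda t_m+2\rho(2\lambda/R_{m-1})\big),\qquad0\le\lambda\le1.$$
If $R_m\ge\alpha>0$ for all $m$, the choice $\lambda=\frac\alpha2\xi(\alpha t_m/8)$ yields $\sum t_m\xi(\alpha t_m/8)<\infty$. Hence $\sum t_m\xi(t_m)<\infty$.

## 4. Divergence of WRGA with prescribed steps

If $t_m\to0$, let $\{t_k^*\}$ denote the nonincreasing rearrangement of $\tau$.

**Theorem 4.1.** *Let $X$ be uniformly smooth and satisfy (1.2). Suppose that $t_m\to0$ and*
$$T:=\sum_kt_k^*k^{-1/q}<\infty.$$
*Then WRGA with any prescribed steps $\beta_m\in[0,1]$ diverges in $X$. In particular, this holds if $\tau\in\ell_s$ for some $s<p$.*

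The last assertion follows from $t_k^*=O(k^{-1/s})$. We again take $\mathcal D=S$. The main case of the proof is
$$\beta_m\to0,\qquad\sum t_m\beta_m=\infty,\tag{4.1}$$
and we assume (4.1) in the two lemmas below.

Fix $0<\varepsilon\le1/96$ such that $2\varepsilon+\rho(30\varepsilon)/\varepsilon\le1/400$. Choose $N$ beyond any initial line searches so that $t_m,\beta_m\le\varepsilon$ for $m>N$. We consider targets with $\|f\|=1/8$.

Let $m>N$, and suppose that $z:=f_{m-1}$ satisfies $0<\|z\|\le1/8$. Then $\|G_{m-1}\|\le1/4$. For each $e\in S\cap\ker F_z$ there is $\mu\in[1/2,3/2]$ with
$$\varphi_m:=G_{m-1}+2t_m\hat z+\mu e\in S.$$
This element is admissible, since the supremum in the selection rule is at most $5/4$. It gives
$$f_m=z-2t_m\beta_m\hat z-\beta_m\mu e\ne0.\tag{4.2}$$
We call (4.2) a *tangential step*. Note also that every step with $m>N$ moves the residual by at most $2\beta_m$.

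**Lemma 4.1.** *For every $N_1\ge N$ there is a plane $E$, independent of $f$, with the following property. If $0\ne f_k\in E$ and $N\le k\le N_1$, then the realization can be continued from step $k$ so that $R_m\ge1/16$ for some $m\ge k$.*

*Proof.* Let $W=\{N_1+1,\dots,n\}$. Let $\{\beta_j^*\}$ be the nonincreasing rearrangement of the steps on $W$, and put $M:=\max_jj^{1/q}\beta_j^*$. Then
$$\sum_Wt_m\beta_m\le TM.$$
By (4.1), $M\to\infty$ as $n\to\infty$. We fix $n$ so large that (4.5) below fails. Take $j$ attaining the maximum and put $u:=\beta_j^*/48$. Then
$$\Sigma:=\sum_{m\in W,\ \beta_m\ge48u}\beta_m\ge j\beta_j^*=M^q(48u)^{1-q}.\tag{4.3}$$

Take $E$ and $\Gamma$ from Lemma 3.2. Let $x_0\in\Gamma$ have angle $\theta_0$ in the middle of the range of angles on $\Gamma$. Put
$$\Lambda:=\langle n(\theta_0),\cdot\rangle,\qquad \mathcal K:=\mathbb R\Gamma,\qquad\sigma:=\gamma_0u^{q-1}/12\le1/12.$$
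If $z\in E\setminus\mathcal K$, its angle differs from $\theta_0$ by at least $\sigma$ modulo $\pi$. Hence $|\Lambda(e)|\ge\sigma/3$ for $e\in S\cap E\cap\ker F_z$.

As long as the residual has norm less than $1/16$, make tangential steps with $e\in E$ and $\Lambda(e)\le0$. Suppose that $R_m<1/16$ for all $k\le m\le n$. Let $\Sigma'$ be the sum of $\beta_m$ over those $m\in W$ for which $f_{m-1}\notin\mathcal K$. Applying $\Lambda$ to (4.2) and summing over $W$, we get
$$\sigma\Sigma'/6\le1/8+2TM.\tag{4.4}$$

We next compare $\Sigma$ with $\Sigma'$. Put $w(z):=\operatorname{dist}(z,\mathbb Rx_0)$. On $\mathcal K$ we have $w(z)\le8u\|z\|$, so the residuals lying in $\mathcal K$ satisfy $w\le u$. Suppose that $z=f_{m-1}\in\mathcal K$ and $\beta_m\ge48u$. Since $|F_z(x_0)|\ge1-8u\ge1/2$, we have
$$\|e-\lambda x_0\|\ge\max(|\lambda|/2,\,1-|\lambda|)\ge1/3$$
for every real $\lambda$. By (4.2),
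$$w(f_m)\ge\beta_m/6-u\ge u+\beta_m/8.$$
Thus $f_m\notin\mathcal K$. The subsequent steps, up to the next return to $\mathcal K$, all start outside $\mathcal K$, and their values of $\beta$ sum to at least $\beta_m/16$. These excursions are disjoint, and at most one is unfinished at time $n$. Therefore $\Sigma\le17\Sigma'+1$. Together with (4.3) and (4.4), this gives
$$M^q\le C(1+TM),\tag{4.5}$$
contrary to the choice of $n$. ∎

**Lemma 4.2.** *Let $k\ge N$ and $1/16\le R_k\le1/12$. Let $N_1$ be the first index with $\sum_{k<m\le N_1}\beta_m\ge4$. For every plane $E$, the realization can be continued so that $0\ne f_l\in E$ for some $k<l\le N_1$.*

*Proof.* Choose $x\in E$ linearly independent of $f_k$, and put $P:=\operatorname{span}\{f_k,x\}$. Make tangential steps in $P$ that move the residual counterclockwise. While $1/20\le R_{m-1}\le1/10$, formula (4.2) and the definition of $\rho$ give
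$$|R_m-R_{m-1}|\le2t_m\beta_m+\rho(30\beta_m)\le\beta_m/400.$$
Since $\sum_{k<m\le N_1}\beta_m\le5$, the norms stay in $[1/20,1/10]$ up to time $N_1$.

The relation $F_z(e)=0$ implies $\operatorname{dist}(e,\mathbb Rz)\ge1/2$. Hence the Euclidean distance from $f_m$ to $\mathbb Rf_{m-1}$ is at least $\beta_m/8$, and the polar angle of the residual increases by at least $\beta_m$. As $4>\pi$, there is a first step $l\le N_1$ that reaches or crosses the line $\mathbb Rx$.

We modify that step. Let $\varphi^0$ be its tangential choice, and let $\varphi^1\in S$ lie on the ray from $G_{l-1}$ in the direction $f_{l-1}$. Both are admissible. Projecting the chord $[\varphi^0,\varphi^1]$ outwards from $G_{l-1}$ onto $S$ gives a continuous path of admissible elements $\varphi$ with $\varphi-G_{l-1}\in P$. The choice $\varphi^1$ makes $f_l$ a positive multiple of $f_{l-1}$. By continuity, some element of the path gives $f_l\in\mathbb Rx$. Finally, $R_l\ge1/20-2\varepsilon>0$. ∎

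*Proof of Theorem 4.1.* Suppose first that $\sum t_m\beta_m<\infty$. Take $f\in S$ and put $v_m:=1-F_f(G_m)\le R_m$. Choose $e\in S\cap\ker F_{m-1}$ with $F_f(e)\le0$. Then choose $\mu\ge0$ such that
$$\varphi_m:=G_{m-1}+t_m(\hat f_{m-1}-G_{m-1})+\mu e\in S.$$
This element is admissible, and $F_f(\varphi_m-G_{m-1})\le t_mv_{m-1}$. Hence $v_m\ge(1-t_m\beta_m)v_{m-1}$. At an initial line search, $v_m\ge(1-t_m)v_{m-1}$. Since $v_0=1$, we conclude that $\inf R_m>0$.

Suppose next that $\beta_m\not\to0$. Take $0<\|f\|<1$. Lemma 3.1 gives a realization that never terminates. For all large $m$ we have $\|G_m-G_{m-1}\|\ge\beta_m(1-\|G_{m-1}\|)$, so $G_m$ cannot tend to $f$.

It remains to treat (4.1). Assume that the algorithm converges in $X$. Take the plane $E$ of Lemma 4.1 for $N_1=N$, and choose $f\in E$ with $\|f\|=1/8$. Lemmas 3.1 and 4.1 lead to an index $m\ge N$ with $R_m\ge1/16$.

From any such index we can reach an index $k\ge m$ with $1/16\le R_k\le1/12$. Indeed, every continuation converges, and each step changes the norm by at most $1/48$. Now take $N_1$ from Lemma 4.2 and the corresponding plane from Lemma 4.1. Applying Lemma 4.2 and then Lemma 4.1, we reach an index $m'>k$ with $R_{m'}\ge1/16$. Repeating this gives one realization with $\limsup R_m\ge1/16$, a contradiction. ∎

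## 5. Rate of approximation in an extremal space

**Theorem 5.1.** *For every $1<q<2$ there is a space $X_q$, isomorphic to $\ell_2$ and satisfying (1.1) and (1.2), with the following property. For every $\tau$, every dictionary and every $f\in\mathcal A_1(\mathcal D)$, each realization of WCGA satisfies*
$$R_m\le C(q)\Big(1+\sum_{k=1}^mt_k^2\Big)^{-1/2}.$$

**Theorem 5.2.** *Let $b_1,b_2,\dots\in(0,1)$. Let $\tau$ consist of successive blocks, where block $i$ is one term $b_i$ followed by $\lceil b_i^{2-p-r}\rceil$ terms equal to $b_i^r$. In the same space $X_q$, for every dictionary and every $f\in\mathcal A_1(\mathcal D)$, each realization of WRGA satisfies*
$$R_m\le C(q)\Big(1+\sum_{k=1}^mt_k^r\Big)^{-1/p}.$$

Theorem 3.2 shows that some restriction on the arrangement of $\tau$ is unavoidable in Theorem 5.2.

We obtain the dual ball of $X_q$ by flattening the Euclidean ball on small, well separated caps, with one pair of caps for each dyadic size. From now on $|\cdot|$ is the norm of $\ell_2$ and $\{e_j\}_{j\ge1}$ is its standard basis. Write $v^{(j)}:=v-\langle v,e_j\rangle e_j$. For $j\ge1$ put
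$$\sigma_j:=2^{-j-6},\qquad\kappa_j:=\tfrac12\sigma_j^{p-2},\qquad Q_j(v):=(1+\sigma_j^2)\big(\langle v,e_j\rangle^2+\kappa_j|v^{(j)}|^2\big).$$
Also put $\sigma_0:=0$, $\kappa_0:=1$ and $Q_0(v):=|v|^2$. Define
$$\|v\|_*^2:=\sup_{j\ge0}Q_j(v),\qquad\|x\|:=\sup_{\|v\|_*\le1}\langle v,x\rangle,\qquad X_q:=(\ell_2,\|\cdot\|).$$
We identify functionals with vectors of $\ell_2$. We have
$$|v|\le\|v\|_*\le(1+\sigma_1^2)^{1/2}|v|,\qquad\|x\|\le|x|\le2\|x\|.$$
For $j\ge1$,
$$Q_j(v)\ge Q_0(v)\quad\Longrightarrow\quad|v^{(j)}|\le2\sigma_j|v|.\tag{5.1}$$
Thus, near any nonzero point, $\|\cdot\|_*^2$ is the maximum of $Q_0$ and at most one other form. We call $j$ *active* at $v$ if $Q_j(v)=\|v\|_*^2$.

**Lemma 5.1.** *Let $\|v\|_*=\|v'\|_*=1$, $d:=|v-v'|$ and $w:=(v+v')/2$. If $j$ is active at $w$, then*
$$1-\|w\|_*^2\ge\kappa_jd^2/4.$$
*If in addition $d\ge4\sigma_j$, then $1-\|w\|_*^2\ge d^2/8$. Moreover, $X_q$ satisfies (1.1) and (1.2).*

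*Proof.* The parallelogram law gives $Q_j(w)+Q_j((v-v')/2)\le1$, which proves the first inequality. The second follows from
$$Q_j(w)\le|w|^2+\sigma_j^2\le1-d^2/4+\sigma_j^2.$$

If $d<4\sigma_j$, then $\kappa_j\ge cd^{p-2}$. The two inequalities therefore show that the modulus of convexity $\delta_*$ of $\|\cdot\|_*$ satisfies $\delta_*(\epsilon)\ge c\epsilon^p$. Lindenstrauss' formula [LT, II, §1.e],
$$\rho(u)=\sup_{0\le\epsilon\le2}\big(u\epsilon/2-\delta_*(\epsilon)\big),$$
now gives (1.1).

For (1.2), consider the vectors $e_j\pm\frac12\sigma_je_{j+1}$. The index $j$ is active at both of them and at $e_j$. After normalization they are at distance at least $\sigma_j/2$, and their midpoint has norm $(1+\kappa_j\sigma_j^2/4)^{-1/2}\ge1-\sigma_j^p$. Hence $\rho(u)\ge u\sigma_j/4-\sigma_j^p$. Taking the largest $\sigma_j$ with $\sigma_j^{p-1}\le u/8$, we get $\rho(u)\ge cu^q$ for $0<u\le1$. ∎

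*Proof of Theorem 5.1.* Assume $R_m>0$, and put $v_k:=F_k/R_k$ for $k\le m$. Then
$$v_k\perp\Phi_k,\qquad\langle v_k,f\rangle=1,\qquad|v_k|\le1/R_m,\qquad\langle v_{k-1},\varphi_k\rangle\ge t_k.$$
Let $P_k$ be the orthogonal projection onto $V_k:=(\Phi_k+\mathbb Rf)^\perp$, and put $z_k:=v_k-P_kv_k$. We have $z_k-z_{k-1}\in V_{k-1}$ and $z_{k-1}\perp V_{k-1}$. Therefore
$$\sum_{k=1}^m|z_k-z_{k-1}|^2\le|z_m|^2\le R_m^{-2}.\tag{5.2}$$
In the decomposition
$$v_{k-1}=(z_{k-1}-z_k)+(P_{k-1}-P_k)v_{k-1}+(z_k+P_kv_{k-1})$$
the last term is orthogonal to $\varphi_k$. Since $|\varphi_k|\le2$,
$$t_k\le2|z_k-z_{k-1}|+2|(P_{k-1}-P_k)v_{k-1}|.\tag{5.3}$$

It remains to bound the second term. The vector $\hat f_k$ is a subgradient of $\|\cdot\|_*$ at $v_k$. Hence $f_k$ is a positive multiple of a convex combination of the gradients of the active forms. Also $P_kf_k=0$. If only $Q_0$ is active, this gives $P_kv_k=0$.

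Suppose that $j\ge1$ is active. Then, for some $0\le\nu\le1/\kappa_j$, the residual $f_k$ is a positive multiple of
$$v_k+\nu\langle v_k,e_j\rangle e_j=(1+\nu)v_k-\nu v_k^{(j)}.$$
With $\eta:=\nu\langle v_k,e_j\rangle$ we obtain
$$P_kv_k=-\eta P_ke_j=\frac\nu{1+\nu}P_kv_k^{(j)}.$$
Thus $|\eta|\le1/(\kappa_jR_m)$, and (5.1) gives $|\eta|\,|P_ke_j|\le2\sigma_j/R_m$. The numbers $\pi_{k,j}:=|P_ke_j|^2$ lie in $[0,1]$ and are nonincreasing in $k$. For $k<m$ it follows that
$$|(P_k-P_{k+1})v_k|^2=\eta^2(\pi_{k,j}-\pi_{k+1,j})\le R_m^{-2}\int_{\pi_{k+1,j}}^{\pi_{k,j}}\min\Big(\frac1{\kappa_j^2},\frac{4\sigma_j^2}y\Big)\,dy.$$
For a fixed $j$ the intervals of integration do not overlap. Summing, we get
$$\sum_{k=0}^{m-1}|(P_k-P_{k+1})v_k|^2\le R_m^{-2}\sum_{j\ge1}4\sigma_j^2\Big(1+\ln\frac1{4\sigma_j^2\kappa_j^2}\Big)\le CR_m^{-2}.$$
Together with (5.2), (5.3) and $R_m\le1$, this yields $1+\sum_{k\le m}t_k^2\le CR_m^{-2}$. ∎

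For a step of WRGA with $R_m>0$, put
$$\Delta_m:=1-R_m/R_{m-1},\qquad d_m:=|F_m-F_{m-1}|,\qquad w_m:=(F_m+F_{m-1})/2,$$
and let $j(m)$ be an index active at $w_m$.

**Lemma 5.2.** *Let $f\in\mathcal A_1(\mathcal D)$ and $R_m\ge\alpha>0$. Put $D_m:=\max(d_m,\alpha t_m/8)$. Then $\Delta_m\ge\kappa_{j(m)}D_m^2/4$. If $D_m\ge4\sigma_{j(m)}$, then $\Delta_m\ge D_m^2/8$.*

*Proof.* Let $h:=\varphi_m-G_{m-1}$. Then $|h|\le4$ and $F_{m-1}(h)\ge\alpha t_m>0$. The optimality of $\lambda_m$ implies $\lambda_m>0$ and $F_m(h)\ge0$, with equality if $\lambda_m<1$. Hence $R_m=F_m(f_{m-1})-F_m(h)$. Using $R_{m-1}\le1$, we find
$$\Delta_m\ge\big(1-F_m(\hat f_{m-1})\big)+F_m(h)\ge2(1-\|w_m\|_*)+\max(0,\alpha t_m-4d_m).$$
If $d_m<\alpha t_m/8$, the last term is at least $4D_m\ge D_m^2$, and both claims follow. Otherwise $D_m=d_m$, and we apply Lemma 5.1 together with $2(1-\|w_m\|_*)\ge1-\|w_m\|_*^2$. ∎

*Proof of Theorem 5.2.* Consider a block with $t_k=b$ and $t_{k+1}=\dots=t_{k+n}=b^r$, where $n=\lceil b^{2-p-r}\rceil$. Suppose that $\alpha:=R_{k+n}>0$. We claim that
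$$\sum_{m=k}^{k+n}\Delta_m\ge c\alpha^pb^r.\tag{5.4}$$

If some $d_m$ in the block exceeds $1/16$, Lemma 5.2 gives $\Delta_m\ge c$. If $D_k\ge4\sigma_{j(k)}$, it gives $\Delta_k\ge c\alpha^2b^2$. Either bound implies (5.4). We may therefore assume that all $d_m\le1/16$ and that $D_k<4\sigma_j$, where $j:=j(k)$. In particular,
$$j\ge1,\qquad\kappa_j\ge c(\alpha b)^{p-2}.$$

Put $\chi(v):=|v^{(j)}|$. By (5.1),
$$\chi(F_k)\le\chi(w_k)+d_k/2\le4\sigma_j\le1/32.$$
Also $|w_m|\ge|F_m|-d_m/2\ge9/10$. By (5.1) again,
$$\chi(w_m)\le1/64\ \text{ if }j(m)=j,\qquad\chi(w_m)>3/4\ \text{ if }j(m)\notin\{0,j\}.\tag{5.5}$$

Suppose first that $\chi(F_m)\le1/2$ for all $k\le m\le k+n$. Then $j(m)\in\{0,j\}$ for $k<m\le k+n$. Lemma 5.2 gives
$$\sum\Delta_m\ge cn\kappa_j(\alpha b^r)^2\ge c\alpha^pb^r.$$

Otherwise, let $m_2>k$ be the first index with $\chi(F_{m_2})>1/2$. Let $m_1\in[k,m_2)$ be the last index with $\chi(F_{m_1})\le1/4$. For $m_1<m\le m_2$ we have $7/32\le\chi(w_m)\le17/32$, so $j(m)=0$ by (5.5). The numbers $d_m$ for these indices sum to at least $1/4$. Lemma 5.2 gives
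$$\sum\Delta_m\ge\frac{\alpha b^r}{32}\sum_{m_1<m\le m_2}d_m\ge\frac{\alpha b^r}{128}.$$
This proves (5.4).

It follows that $\alpha/R_{k-1}\le\exp(-c\alpha^pb^r)$. Hence
$$R_{k+n}^{-p}-R_{k-1}^{-p}=\alpha^{-p}\big(1-(\alpha/R_{k-1})^p\big)\ge cb^r.\tag{5.6}$$
On the other hand, $r^2+2-p-r=r$, so
$$\sum_{m=k}^{k+n}t_m^r=b^r+nb^{r^2}\le3b^r.\tag{5.7}$$
Sum (5.6) over the blocks completed by a given step, and use $R_0\le1$ and the monotonicity of $R_m$. By (5.7), an unfinished block contributes at most $3$ to $\sum t_k^r$. The theorem follows. ∎

**Corollary 5.1.** *The relations (1.4) hold. Moreover, there is a weakness sequence $\tau\in\bigcap_{s>r}\ell_s$ with the following properties in $X_q$. WRGA converges for $\tau$. It diverges for the nonincreasing rearrangement of $\tau$. It also diverges for $\tau$ itself if the line search is replaced by any prescribed steps.*

*Proof.* Take $b_i=(i+1)^{-1/r}$ in Theorem 5.2. Then $\sum t_m^r=\infty$, so WRGA converges. For $s>r$, (5.7) gives $\sum t_m^s\le3\sum b_i^s<\infty$. Since $r<p$, Theorems 3.2 and 4.1 give the two divergence statements.

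This example shows that $s_R(X_q)\le r$. Theorem 5.1 with $t_m=(m+1)^{-1/2}$ shows that $s_C(X_q)\le2$. Estimate (1.3) for WRGA(2), with $t_m=(m+1)^{-1/p}$, shows that $s_P(X)\le p$ under (1.1). The opposite inequalities, for every space in (1.4), are Theorems 3.1, 2.1 and 4.1 respectively. ∎

**Remark.** For prescribed steps we have determined the exponent but not the endpoint. We do not know whether such an algorithm can converge in a space satisfying (1.1) and (1.2) when $\tau\in\ell_p$ and $\sum t_k^*k^{-1/q}=\infty$.
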